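# Primal-Dual Affine Scaling with a Sparse Scaling Matrix: A Sharp Centrality Threshold in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dikin-type and classical affine scaling algorithms of de Klerk, Roos and Terlaky solve a semidefinite program from any strictly feasible primal-dual pair. We determine how much of this survives on cones of sparse matrices, where the Nesterov–Todd scaling matrix is itself sparse. The answer depends on a proximity measure δ, evaluated on each connected, non-complete block of the sparsity pattern. Take any such block, any interior pair on it with δ > 1, and either algorithm. By adding one 2×2 block and finitely many linear inequalities, without changing the eigenvalue ratio κ of the start, we obtain a problem on which no sequence of common primal-dual steplengths removes even one percent of the duality gap. If δ ≤ δ₀ < 1 on all such blocks and κ ≤ τ₀, the bounds O(nL) and O(nL²) remain valid, with constants depending on δ₀ and τ₀. The resulting sharp threshold for κ depends only on the order r of the block. It is 16 for r = 3, and 1 + 4/√r + O(1/r) in general.

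**Keywords:** interior-point method, affine scaling, Dikin steps, sparse semidefinite programming, Nesterov–Todd scaling, holonomy

## 1. Introduction

Affine scaling methods have no target on the central path. For linear programming, two primal-dual versions are nevertheless polynomial: the classical method of Monteiro et al. (1990) and the Dikin-type method of Jansen et al. (1996). De Klerk et al. (1998) carried both over to semidefinite programming (SDP) by means of the scaling of Nesterov and Todd (1997), abbreviated NT. Their respective bounds, $O(\tau_0nL^2)$ and $O(\tau_0nL)$, hold for every strictly feasible start whose eigenvalue ratio is at most $\tau_0$. Poor centering costs iterations, but never convergence.

This property is delicate. Muramatsu and Vanderbei (1999) gave an SDP on which affine scaling with three other primal-dual directions can converge to a non-optimal point, while the NT direction succeeds. Renegar and Sondjaja (2014) observed that the polynomial primal-dual analyses rely on the symmetry of the cone, and designed a different method for hyperbolicity cones.

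The NT scaling itself needs no symmetry. It has been used for general cones by Nesterov (2012), for homogeneous cones by Chua (2009), and for cones of sparse matrices by Andersen et al. (2010) and Tunçel and Vandenberghe (2023). On a sparse cone the primal matrix, the dual matrix and the scaling matrix all have the same pattern. It is known that the scaling then loses one of its two secant equations (see Dahl et al., 2025), and the complexity analyses that we know for it stay close to the central path.

In this paper we ask whether the two algorithms can still be started anywhere on such cones. They cannot, unless the pattern is a disjoint union of cliques. For every pattern we identify the starting pairs that are safe whatever the constraints, apart from a borderline case. Some unsafe pairs have eigenvalue ratio arbitrarily close to one. The reason is that an NT step is, to first order and apart from its right-hand side, a parallel transport. On a dense block this transport preserves the spectrum of the scaled iterate. On every other connected pattern it preserves only the first two moments.

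### 1.1. The sparse semidefinite programming problem

Let $G$ be a graph on $\{1,\dots,n\}$. Let $\mathcal L$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. For $C,A_i\in\mathcal L$ we consider

$$\min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i\ (i=1,\dots,m),\ X\in\mathcal L,\ X\succeq0\}$$

and its dual

$$\max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S=\Pi(Z)\text{ for some }Z\succeq0\Big\}.$$

A pair $(X,S)$ of matrices in $\mathcal L$ is *interior* if $X\succ0$ and $S=\Pi(Z)$ for some $Z\succ0$. Put $\mathcal N=\{Y\in\mathcal L:\mathrm{Tr}(A_iY)=0\ \forall i\}$. Any subspace $\mathcal N\subseteq\mathcal L$ and any interior pair determine a problem for which that pair is strictly feasible, and we specify problems in this way.

The connected components of $G$ are called *blocks*. A block is *dense* if it is a complete graph and *sparse* otherwise. A block of order one is a linear inequality.

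### 1.2. Search directions with a sparse scaling matrix

For $D\succ0$ define a positive definite operator on $\mathcal L$ by $H_DY=\Pi(D^{-1}YD^{-1})$. For $D\in\mathcal L$ this is the Hessian of the barrier $-\ln\det$ on $\mathcal L$. The NT scaling matrix of an interior pair is the solution of

$$H_DX=S,\qquad D\in\mathcal L,\quad D\succ0. \tag{1}$$

It exists and is unique. Indeed, (1) is the stationarity condition of the strictly convex function $\mathrm{Tr}(XD^{-1})+\mathrm{Tr}(SD)$, whose level sets are compact.

The search direction is the unique solution of

$$\Delta X+H_D^{-1}\Delta S=-U,\qquad \Delta X\in\mathcal N,\quad \Delta S\in\mathcal N^\perp, \tag{2}$$

where the orthogonal complement is taken in $\mathcal L$ and

$$U=X\quad\text{(classical)},\qquad U=H_X^{-1}S\quad\text{(Dikin-type)}.$$

On dense blocks the left side of (2) is $\Delta X+D\Delta SD$, and $U$ is $X$ or $XSX$. These are the directions of de Klerk et al. (1998), with the normalizing factor of the Dikin step absorbed in the steplength.

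### 1.3. Measures of centrality

Put $V=D^{-1/2}XD^{-1/2}$. The matrix $Z=D^{-1}XD^{-1}$ satisfies $\Pi(Z)=S$, and $XZ$ is similar to $V^2$. The duality gap is $\mathrm{Tr}(XS)=\|V\|^2$. As in the dense case, we let

$$\kappa=\lambda_{\max}(V^2)/\lambda_{\min}(V^2).$$

For a single block of order $r$, with $V$ restricted to that block, we also use

$$\delta=\min_{\beta>0}\|I-V/\beta\|=\Big(r-\frac{(\mathrm{Tr}\,V)^2}{\mathrm{Tr}\,V^2}\Big)^{1/2}. \tag{3}$$

The minimizer is $\beta=\mathrm{Tr}\,V^2/\mathrm{Tr}\,V$. The condition $\delta<1$ describes the inscribed circular cone used in cone affine scaling (Berkelaar et al., 1999).

### 1.4. The algorithms

Both algorithms start from a strictly feasible pair $(X^0,S^0)$. As long as $\mathrm{Tr}(XS)>\epsilon$, they solve (1) and (2), choose $\alpha>0$ so that $(X+\alpha\Delta X,S+\alpha\Delta S)$ is interior, and move to that pair. We write $L=\ln(\mathrm{Tr}(X^0S^0)/\epsilon)$ and assume $L\ge1$.

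We prove that every pair with $\delta>1$ on a sparse block extends to a start from which all steplength rules fail (Theorem 5.1). If $\delta<1$ on every sparse block, short steps converge (Theorem 6.1). Corollary 7.1 translates this into the threshold for $\kappa$. These results do not contradict those of de Klerk et al. (1998), whose scaling matrix is allowed to fill in (Note 1).

Section 2 describes the directions in the scaled space. Section 3 studies the parallel transport, and Section 4 shows that it can carry $X$ out of the cone. In Section 5 we build a problem that forces the iterates along such a curve. Section 6 contains the complexity analysis and Section 7 the threshold.

### 1.5. Notation

We write $\langle A,B\rangle=\mathrm{Tr}(AB)$. The norm $\|\cdot\|$ is the Frobenius norm for matrices and the induced norm for operators. Further, $B_i=e_ie_i^T$ and $B_{ij}=e_ie_j^T+e_je_i^T$. To treat both methods together, we set $p=0$ for the classical direction and $p=1$ for the Dikin-type direction.

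## 2. The directions in the scaled space

Define

$$D_X=D^{-1/2}\Delta XD^{-1/2},\quad D_Z=D^{-1/2}(H_D^{-1}\Delta S)D^{-1/2},\quad \hat U=D^{-1/2}UD^{-1/2}.$$

Then $D_X+D_Z=-\hat U$ and $\langle D_X,D_Z\rangle=\langle\Delta X,\Delta S\rangle=0$. A step reduces the gap by $\alpha\langle\hat U,V\rangle=\alpha\langle U,S\rangle$. The Dikin ellipsoid $\|V^{-1/2}(D_X+D_Z)V^{-1/2}\|\le1$ is the set $\langle U,H_XU\rangle\le1$. The gap is therefore minimized over it by a multiple of $U=H_X^{-1}S$, so the direction has the same derivation as in the dense case.

Let $\mathcal P$ be the orthogonal projection onto the image of $\mathcal L$ under the map

$$\Phi(Y)=V^{-1/2}D^{-1/2}YD^{-1/2}V^{-1/2}.$$

The equation $H_XU=S$ says that $\langle\Phi(U),\Phi(Y)\rangle=\langle V^2,\Phi(Y)\rangle$ for all $Y\in\mathcal L$. Also $\Phi(X)=I$ and $\Phi(D)=V^{-1}$. Hence, for the Dikin-type direction and on each block,

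$$\hat U=V^{1/2}\,\mathcal P(V^2)\,V^{1/2},\qquad \mathcal PI=I,\qquad \mathcal P(V^{-1})=V^{-1}. \tag{4}$$

In particular $\|X^{-1/2}UX^{-1/2}\|\le\|V^2\|\le\mathrm{Tr}(XS)$. For both directions, $U$ is therefore bounded on bounded sets of interior pairs.

## 3. Horizontal curves

In Sections 3 and 4, $G$ is a single sparse block of order $r\ge3$, and $d=\dim\mathcal L\ge r+2$. We consider pairs $(D,X)$ in $\mathcal L$ with $D\succ0$, and we allow $X$ to be indefinite.

Let $\partial_A$ denote differentiation with respect to $D$ in the direction $A\in\mathcal L$, and put $\Gamma_D(A)=-\frac12H_D^{-1}\partial_AH_D$. A piecewise smooth curve $(D,X)$ is *horizontal* if $\dot X=\Gamma_D(\dot D)X$. With $S=H_DX$, this is equivalent to

$$\dot X+H_D^{-1}\dot S=0, \tag{5}$$

which is the equation in (2) with zero right-hand side. It is also the equation of parallel transport for the Hessian metric $H_D$.

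If $X$ and $Y$ are transported along the same curve $D$, differentiation shows that $\langle X,H_DY\rangle$ is constant. The matrix $Y=D$ is itself transported, since $(\partial_AH_D)D=-2H_DA$. Consequently

$$s_1=\mathrm{Tr}\,V=\langle X,H_DD\rangle\quad\text{and}\quad s_2=\mathrm{Tr}\,V^2=\langle X,H_DX\rangle$$

are constant on horizontal curves. We show that there are no other invariants.

Fix $s_1>0$ and $s_2>s_1^2/r$, and let $\mathcal S$ be the analytic manifold of pairs $(D,X)$ with these values. Its fibre $\Sigma_D$ over $D$ is a sphere of dimension $d-2$ for the metric $H_D$. This sphere lies in an affine hyperplane that misses the origin.

The analytic vector fields $f_A(D,X)=(A,\Gamma_D(A)X)$ are tangent to $\mathcal S$. From

$$\partial_A\Gamma_D(B)=2\Gamma_D(A)\Gamma_D(B)-\tfrac12H_D^{-1}\partial_A\partial_BH_D$$

we obtain their Lie brackets:

$$[f_A,f_B](D,X)=\big(0,\ [\Gamma_D(A),\Gamma_D(B)]X\big). \tag{6}$$

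This is the known curvature formula for Hessian metrics (see Totaro, 2004).

At $D=I$ the operator $\Gamma(A):=\Gamma_I(A)$ is $Y\mapsto\frac12\Pi(AY+YA)$, which is self-adjoint. Let $\mathfrak g$ be the Lie algebra generated by the commutators $[\Gamma(A),\Gamma(B)]$. Its elements are skew-adjoint and annihilate $I$.

**Lemma 3.1.** *If $X$ is diagonal with distinct entries $x_1,\dots,x_r$, then $\mathfrak gX$ is the orthogonal complement of $\{I,X\}$ in $\mathcal L$.*

**Proof:** Clearly $\mathfrak gX$ lies in this complement. Let $Y\in\mathcal L$ be orthogonal to $\mathfrak gX$. We must show that $Y$ is a combination of $I$ and $X$.

For an edge $ij$ put $R_{ij}=4[\Gamma(B_{ij}),\Gamma(B_i)]$. For $W=\mathrm{diag}(w)$ we have $\Gamma(B_i)W=w_iB_i$ and $\Gamma(B_{ij})W=\frac12(w_i+w_j)B_{ij}$. Since $\Gamma(B_i)B_{ij}=\frac12B_{ij}$, it follows that

$$R_{ij}W=(w_i-w_j)B_{ij}.$$

Taking $W=X$ shows that $Y$ is diagonal, say $Y=\mathrm{diag}(y)$.

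Now let $j,i,k$ be an induced path, so that $ij$ and $ik$ are edges and $jk$ is not. Then $\Gamma(B_{ij})B_{ik}=\Gamma(B_{ik})B_{ij}=\frac12\Pi(B_{jk})=0$. The operator $Q=[\Gamma(B_{ij}),\Gamma(B_{ik})]$ therefore annihilates all diagonal matrices, and

$$QB_{ik}=\Gamma(B_{ij})(B_i+B_k)=\tfrac12B_{ij}.$$

Using skew-adjointness, we get

$$\begin{aligned}0=\langle Y,[R_{ij},[R_{ik},Q]]X\rangle&=\langle R_{ij}Y,QR_{ik}X\rangle+\langle R_{ik}Y,QR_{ij}X\rangle\\&=(y_i-y_j)(x_i-x_k)-(y_i-y_k)(x_i-x_j).\end{aligned}$$

Thus the three distinct points $(x_l,y_l)$ of every induced path are collinear.

Such a path exists, because $G$ is connected and not complete. Let $J$ be a maximal vertex set that induces a connected, non-complete graph and whose points are collinear. Suppose that some $l\notin J$ has a neighbour in $J$. If $l$ is adjacent to all of $J$, it forms an induced path with two non-adjacent vertices of $J$. Otherwise some edge within $J$ has exactly one end adjacent to $l$, which again gives an induced path. In both cases $l$ can be added to $J$, a contradiction. Hence $J$ contains all vertices, and $y$ is an affine function of $x$. □

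We use two standard facts about families of vector fields (Agrachev and Sachkov, 2004, Chapter 5).

- *Chow–Rashevskii:* if the fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by a concatenation of integral curves, run forwards or backwards.
- *Nagano:* for analytic fields, this span at any point is the tangent space of the orbit through that point.

**Lemma 3.2.** *Any two points of a connected open set $\mathcal O\subseteq\mathcal S$ are joined by a horizontal curve in $\mathcal O$.*

**Proof:** The sphere $\Sigma_I$ contains a diagonal matrix $X$ with distinct entries. By (6) and Lemma 3.1, the fields $f_A$ and their brackets span the tangent space of $\mathcal S$ at $(I,X)$. The orbit of this point therefore contains a neighbourhood of it.

The orbit meets $\Sigma_I$ in an orbit of the group of transports along closed polygons based at $I$. This group acts by isometries. So the intersection contains a ball of $\Sigma_I$ of fixed radius around each of its points. It is open and closed, and hence equals $\Sigma_I$.

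The transport equation is linear, so any point of $\mathcal S$ can be transported to $\Sigma_I$ along a segment. Thus $\mathcal S$ is a single orbit. By Nagano's theorem the brackets span every tangent space, and the Chow–Rashevskii theorem applies to $\mathcal O$. □

## 4. Leaving the cone

We need a horizontal curve along which $X$ leaves the cone while $D$ remains a smooth function of $(X,S)$. Call $(D,X)$ *regular* if

$$\mathrm{Tr}(D^{-1}AD^{-1}XD^{-1}A)>0\qquad\text{for all nonzero }A\in\mathcal L.$$

The left side equals $-\frac12\langle A,(\partial_AH_D)X\rangle$. Hence $(D,X)\mapsto(X,H_DX)$ is a local diffeomorphism at a regular pair. Regularity is an open condition and holds whenever $X\succ0$. For $X\succeq0$ it fails exactly when $XD^{-1}A=0$ for some nonzero $A\in\mathcal L$.

**Lemma 4.1.** *Fix $D$, and let $\mathcal B$ be the set of $X\succeq0$ in $\mathcal L$ for which $(D,X)$ is not regular. Then $\Sigma_D\setminus\mathcal B$ is path connected.*

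**Proof:** The set $\mathcal B$ is a closed semialgebraic cone. It suffices to show that $\dim(\mathcal B\cap\Sigma_D)\le d-4$, because a closed semialgebraic set of codimension at least two does not separate a connected manifold. For the dimension theory used here, see Bochnak et al. (1998).

Partition $\mathcal B$ into finitely many smooth manifolds on which the corank $c\ge1$ and the support $J$ of the kernel are constant. We claim that a piece has codimension in $\mathcal L$ at least 2 if $c=1$, and at least 3 if $c\ge2$.

Locally on a piece, choose a smooth $r\times c$ basis matrix $K$ of the kernel, with rows $u_i^T$. Every tangent vector $\dot X$ satisfies

$$\dot XK+X\dot K=0, \tag{7}$$

where the rows of $\dot K$ outside $J$ vanish. In particular $K^T\dot XK=0$. The map $Y\mapsto K^TYK$ has rank at least $c$ on $\mathcal L$, since it sends $B_i$ to $u_iu_i^T$. There are three cases.

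*(a) $J$ is not the whole vertex set.* Take an edge $kl$ with $k\in J$ and $l\notin J$. Then $K^TB_{kl}K=0$, but $B_{kl}$ is not tangent. Otherwise (7) would give $e_lu_k^T+X\dot K=0$. Multiplication by $\dot K^T$ would yield $\dot K^TX\dot K=0$, hence $X\dot K=0$ and $u_k=0$, which is false. So the codimension is at least $c+1$.

*(b) $J$ is the whole set and $c\ge2$.* By connectedness, some edge $ij$ has $u_i$ and $u_j$ independent. The images of $B_i,B_j,B_{ij}$ are then independent, and the codimension is at least 3.

*(c) $J$ is the whole set and $c=1$.* Let $z$ be a unit kernel vector. A symmetric $A\ne0$ with $XD^{-1}A=0$ is a multiple of $(Dz)(Dz)^T$. Hence $(Dz)_j(Dz)_k=0$ for any non-adjacent $j\ne k$, so $z$ ranges over a set of dimension at most $r-2$. For each $z$ the $r$ equations $Xz=0$ are independent, as the diagonal entries of $X$ show. The piece has dimension at most $(r-2)+(d-r)=d-2$.

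This proves the claim. The part of $\mathcal B$ with $c\ge2$ is a cone of dimension at most $d-3$. It meets the hyperplane containing $\Sigma_D$ in dimension at most $d-4$.

Now fibre the part with $c=1$ by the kernel. Irregularity depends only on the kernel, so each fibre is open in a subspace $\{X\in\mathcal L:Xz=0\}$. This subspace has some dimension $e\ge d-r\ge2$, and it meets $\Sigma_D$ in dimension at most $e-2$. Hence this part also meets $\Sigma_D$ in dimension at most $d-4$. □

**Lemma 4.2.** *Let $(X^0,S^0)$ be an interior pair with scaling matrix $D^0$ and $\delta>1$. There is a smooth horizontal curve $(\bar D(\theta),\bar X(\theta))$, $0\le\theta\le1$, of regular pairs that starts at $(D^0,X^0)$ and satisfies $\lambda_{\min}(\bar X(1))<0$.*

**Proof:** Take $s_1,s_2$ from the given pair and write $D=D^0$. Let $P$ be the rank-one projector proportional to $D^{-1/2}B_1D^{-1/2}$. The matrix

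$$V=\frac{s_1}{r}I-t\Big(P-\frac1rI\Big),\qquad t=\Big(\frac{rs_2-s_1^2}{r-1}\Big)^{1/2},$$

corresponds to a point of $\Sigma_D$. Its eigenvalue $(s_1-(r-1)t)/r$ is negative exactly when $(r-1)s_2>s_1^2$. By (3), this is the condition $\delta>1$.

By Lemma 4.1 we can join $X^0$ to this point by a path in $\Sigma_D\setminus\mathcal B$. Consider the infimum of the times at which the path is not positive semidefinite. Up to and including that time the path is regular. By openness it remains regular up to some point with a negative eigenvalue.

Apply Lemma 3.2 to the connected component of regular pairs in $\mathcal S$ that contains this part of the path. The resulting curve can be reparametrized to be smooth at its corners. □

## 5. Failure of the two algorithms

We attach two devices to the sparse block. The first keeps all steps short, and the second steers $X$. Write $t_k=\alpha_0+\dots+\alpha_{k-1}$. On a block of order one, with primal and dual variables $\xi$ and $\sigma$, equation (2) reads

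$$\sigma\Delta\xi+\xi\Delta\sigma=-(\xi\sigma)^{1+p}. \tag{8}$$

**Lemma 5.1.** *For every $N\ge1$ there is a problem with one dense block of order two, $N$ blocks of order one, and a start with $V=I$, that has the following property. In every run $\lambda_{\max}(V)\le1$, and $\alpha_k<8/\sqrt N$ whenever $t_k\le1/2$.*

**Proof:** Consider pairs of the form

$$X=\begin{pmatrix}1&u\\u&w\end{pmatrix},\qquad S=\begin{pmatrix}w&-u\\-u&1\end{pmatrix},\qquad \xi_i=\sigma_i=u\sqrt{2/N}\quad(i=1,\dots,N).$$

Let $\mathcal N$ consist of the primal displacements obtained by varying $u$ and $w$. Every dual displacement obtained in this way is orthogonal to $\mathcal N$. Put $a=w-u^2$ and $g=2u^2/N$, and start with $u>0$ and $a=g=1$.

Here $XS=aI$, $D=X/\sqrt a$ and $\xi_i\sigma_i=g$. On the block of order two, (2) becomes $\Delta XS+X\Delta S=-a^{1+p}I$. This equation and (8) are solved by

$$\Delta u=-g^pu/2,\qquad \Delta w=2u\Delta u-a^{1+p}.$$

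The iterates therefore keep their form, and a step gives

$$a_+=a-\alpha a^{1+p}-\alpha^2Ng^{1+2p}/8,\qquad g_+=g(1-\alpha g^p/2)^2.$$

Feasibility requires $\alpha g^p<2$. Thus $a\le1$ and $1-t_k\le g\le1$ at iteration $k$. If $t_k\le1/2$, then $a_+>0$ forces $\alpha_k^2N/64<1$. □

For steering we use repeated constraints, a device familiar from Deza et al. (2006). A *driver* is a linear program with two variables $\xi^\pm=1\pm z$. Its dual variables $\sigma^\pm$ have a fixed difference $\sigma^--\sigma^+=c>0$.

Let $\mu$ solve $\dot\mu=-\mu^{1+p}$ with $\mu(0)=1$. The central path $\xi^\pm\sigma^\pm=\mu(t)$ of the driver is given by

$$z_c(t)=\varphi(c/\mu(t)),\qquad \varphi(x)=(\sqrt{1+x^2}-1)/x.$$

By (8), it is an integral curve of the driver's own search direction.

**Lemma 5.2.** *For every $T>0$, the functions $\dot z_c$, $c>0$, span a dense subspace of $C[0,T]$.*

**Proof:** Near zero, $\varphi(x)=\sum_{k\ge1}\binom{1/2}{k}x^{2k-1}$, and none of these coefficients vanishes. Suppose that a signed measure annihilates all $\dot z_c$. Expansion in small $c$ shows that it annihilates $\mu^{-2k}\frac{d}{dt}(1/\mu)$ for all $k\ge0$. Since $\frac{d}{dt}(1/\mu)>0$, the measure is zero by the Weierstrass theorem. □

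We can now prove the main result.

**Theorem 5.1.** *Let $G_0$ be a connected, non-complete graph, and let $(X^0,S^0)$ be any interior pair on it with $\delta>1$. Fix $\gamma\in(0,1)$ and one of the two directions. There are a problem and a strictly feasible start such that:*

1. *the blocks are $G_0$, one dense block of order two, and finitely many blocks of order one;*
2. *the start equals $(X^0,S^0)$ on $G_0$ and has the same value of $\kappa$ as $(X^0,S^0)$;*
3. *for every sequence of positive steplengths, common to the primal and the dual, that keeps the iterates interior, the duality gap never falls below $\gamma$ times its initial value.*

**Proof:** Multiplying all primal and dual variables by a positive constant only rescales the directions. We may therefore assume that $\lambda_{\min}(V)=1$ for the given pair. All added blocks will start with $V=I$, which gives statement 2. Below, $X,S,D,U$ refer to the block $G_0$.

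*The reference curve.* Take the curve of Lemma 4.2 and put $\bar S=H_{\bar D}\bar X$. There are constants $\rho\in(0,1)$ and $\Lambda\ge2$, depending only on this curve, with the following properties.

- For $\theta\in[1-\rho,1]$ we have $\lambda_{\min}(\bar X(\theta))<-\rho$.
- The first two derivatives of $\bar X$ and $\bar S$ are bounded by $\Lambda$.
- Every interior pair with $\eta:=\|X-\bar X(\theta)\|+\|S-\bar S(\theta)\|\le\rho$ satisfies

$$\|H_D-H_{\bar D(\theta)}\|\le\Lambda\eta,\qquad \|H_D\|,\ \|H_DU\|,\ \mathrm{Tr}(XS)\le\Lambda. \tag{9}$$

To obtain (9), apply the inverse function theorem along the compact curve of regular pairs. At an interior pair the local inverse gives the scaling matrix, because (1) has only one solution. The bound on $U$ was noted in Section 2.

Fix $T\in(0,1/2]$ with

$$(3+3\Lambda)e^{\Lambda^2}T\le\rho,\qquad \Lambda T\le1-\gamma.$$

*The problem.* By Lemma 5.2 there are $c_1,\dots,c_q>0$ and matrices $Y_1,\dots,Y_q$ with pattern $G_0$ such that

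$$\Big\|\sum_j\dot z_{c_j}(t)Y_j-T^{-1}\bar X'(t/T)\Big\|\le1\qquad(0\le t\le T). \tag{10}$$

Take $N$ copies of each of the two variables of driver $j$, all started on the central path at $t=0$. Allow exactly the primal displacements

$$\Delta X=\sum_j\zeta_jY_j,\qquad \Delta\xi_j^\pm=\pm\zeta_j\ \text{ in every copy},\qquad \zeta\in\mathbb R^q.$$

Add the problem of Lemma 5.1 as an independent summand. Then $\alpha_k<8/\sqrt N$ whenever $t_k\le T$. The integer $N$ is chosen last. The constants in the $O$-terms below depend neither on $N$ nor on the steplengths.

*The drivers.* By (8), copies remain equal. The dual constraints are

$$N(\Delta\sigma_j^+-\Delta\sigma_j^-)+\langle Y_j,\Delta S\rangle=0,$$

and $\Delta S=-H_D(\Delta X+U)$. Eliminating the dual displacements gives

$$\Big(\frac{\sigma_j^+}{\xi_j^+}+\frac{\sigma_j^-}{\xi_j^-}\Big)\zeta_j+\frac1N\Big\langle Y_j,H_D\Big(\sum_i\zeta_iY_i+U\Big)\Big\rangle=\sigma_j^-(\xi_j^-\sigma_j^-)^p-\sigma_j^+(\xi_j^+\sigma_j^+)^p.$$

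Without the term in $1/N$, this is the equation of driver $j$ on its own.

For $t_k\le T$, let $\eta_k$ be the distance $\eta$ from the $k$th pair $(X,S)$ to the reference curve at $\theta=t_k/T$. Suppose that $\eta_0,\dots,\eta_k\le\rho$. By (9), on a compact neighbourhood of their central paths the drivers move along their own smooth direction field, perturbed by $O(1/N)$. They therefore follow an Euler scheme with steps $O(N^{-1/2})$.

The discrete Gronwall inequality keeps the drivers within $O(N^{-1/2})$ of their central paths, and so inside that neighbourhood when $N$ is large. It also gives $\zeta_j=\dot z_{c_j}(t_k)+O(N^{-1/2})$. For large $N$, (10) now yields

$$\|\Delta X-T^{-1}\bar X'(t_k/T)\|\le2.$$

*The sparse block.* By (5), $\bar S'=-H_{\bar D}\bar X'$. The last bound and (9) therefore give

$$\|\Delta S-T^{-1}\bar S'(t_k/T)\|\le3\Lambda+\Lambda^2\eta_k/T.$$

If $t_{k+1}\le T$, the Taylor remainder of the reference curve over the step is at most $\Lambda\alpha_k^2/T^2$. This is at most $\alpha_k$ for large $N$. Hence

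$$\eta_{k+1}\le(1+\Lambda^2\alpha_k/T)\eta_k+(3+3\Lambda)\alpha_k.$$

Since $\eta_0=0$, induction shows that $\eta_k\le(3+3\Lambda)e^{\Lambda^2}T\le\rho$ whenever $t_k\le T$.

An iterate with $t_k\in[(1-\rho)T,T]$ would thus have $\lambda_{\min}(X)<0$, which is impossible. If $8/\sqrt N<\rho T$, no step can jump over this interval. Therefore $t_k<T$ for all $k$.

Finally, $\lambda_{\max}(V^2)\le\Lambda$ on all blocks throughout the run. By Section 2, step $k$ removes at most a fraction $\Lambda\alpha_k$ of the gap. In total, at most a fraction $\Lambda T\le1-\gamma$ is removed. □

## 6. Convergence and complexity for δ < 1

On sparse blocks we control the two moments of $V$ in place of its spectrum. The first lemma bounds the effect of a finite step. We write $V_+$ for the matrix $V$ of the new pair.

**Lemma 6.1.** *On any block put $M=V-\frac\alpha2\hat U$ and $E=\frac\alpha2(D_X-D_Z)$. If $M\pm E\succ0$, then the new pair is interior on this block and $\|V_+\|^2=\|M\|^2-\|E\|^2$. Moreover, for every $\beta>0$,*

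$$\|I-V_+/\beta\|^2\le\|I-M/\beta\|^2+\frac{2\|E\|^2}{\beta\lambda_{\min}(M)}.$$

**Proof:** We have $X_+=D^{1/2}(M+E)D^{1/2}$ and $S_+=\Pi(D^{-1/2}(M-E)D^{-1/2})$. This gives the first two claims.

Put $W=D^{-1/2}D_+D^{-1/2}$. By (1),

$$2\,\mathrm{Tr}\,V_+=\mathrm{Tr}(X_+D_+^{-1})+\mathrm{Tr}(S_+D_+)=\langle M+E,W^{-1}\rangle+\langle M-E,W\rangle.$$

With $Q=M-EM^{-1}E$, both matrices

$$\begin{pmatrix}M+E&Q\\Q&M-E\end{pmatrix},\qquad\begin{pmatrix}W^{-1}&-I\\-I&W\end{pmatrix}$$

are positive semidefinite. For the first, a congruence reduces the claim to the scalar case $M=1$, $|E|<1$, where it is immediate. Their inner product is nonnegative, so

$$\mathrm{Tr}\,V_+\ge\mathrm{Tr}\,Q\ge\mathrm{Tr}\,M-\|E\|^2/\lambda_{\min}(M).$$

Expanding $\|I-V_+/\beta\|^2$ completes the proof. □

The Dikin step retains a centering effect as long as $\delta<1$.

**Lemma 6.2.** *On a block with $\delta<1$, let $\beta$ be the minimizer in (3). The Dikin-type direction satisfies*

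$$\langle\hat U,V-\beta I\rangle\ge\tfrac14\beta^4(1-\delta)\delta^2.$$

**Proof:** By homogeneity we may take $\beta=1$. Put $F=I-V$, $Y=V^2-V$ and $\lambda=\lambda_{\min}(V)$. Then $\|F\|=\delta$, $\mathrm{Tr}\,Y=0$ and $1-\delta\le\lambda\le1$. We decompose

$$V^2=2Y+W+R,\qquad W=I-\lambda FV^{-1},\qquad R=F(\lambda V^{-1}-F).$$

By (4), $\mathcal PW=W$. Also $\langle W,Y\rangle=\lambda\delta^2$. Hence

$$\langle\hat U,V-I\rangle=\langle\mathcal P(V^2),Y\rangle=2\|\mathcal PY\|^2+\lambda\delta^2+\langle R,\mathcal PY\rangle\ge\lambda\delta^2-\tfrac18\|R\|^2.$$

It suffices to prove $(\lambda/v-f)^2\le6\lambda$ for each eigenvalue $v$ of $V$, where $f=1-v$. This gives $\|R\|^2\le6\lambda\delta^2$.

For $v=\lambda$ the left side is $\lambda^2$. For any other eigenvalue we have $f^2+(1-\lambda)^2<1$, so $f^2\le2\lambda$.

- If $f<0$, then $v>1$ and the left side is at most $2\lambda^2+2f^2\le6\lambda$.
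- If $f\ge0$, then $f\le1-\lambda$, so $2f^2<1$ and $v>1/4$. The left side is at most $(\lambda/v)^2+f^2\le\lambda/v+2\lambda\le6\lambda$. □

**Theorem 6.1.** *Let $G$ be any graph. Suppose that the start satisfies $\kappa\le\tau_0$, and $\delta\le\delta_0<1$ on every sparse block. With suitable steplengths, the gap is reduced to $\epsilon$ in $O(nL)$ Dikin-type steps, or in $O(nL^2)$ classical steps. The constants depend only on $\tau_0$ and $\delta_0$.*

**Proof:** Scale the start so that $\lambda_{\min}(V)=1$. We take steps of a fixed length $\alpha\le c/n$, where $c=c(\tau_0,\delta_0)$ is small, and multiply $X$ and $S$ by $(1-\alpha)^{-1/2}$ after each step. Rescaling multiplies the directions by positive constants, so this defines a steplength rule for the original problem.

The *levels* of a dense block are the eigenvalues of $V^2$. A sparse block of order $r$ has the single level $\ell=\|V\|^2/r$. Put $\delta_1=(1+\delta_0)/2$. Call an iterate *good* if all levels lie in $[1/16,2\tau_0]$ and $\delta\le\delta_1$ on all sparse blocks. Initially the levels lie in $[1,\tau_0]$.

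Consider a good iterate. On a sparse block $\|V\|^2=\beta^2(r-\delta^2)$, so $\ell\le\beta^2\le2\ell$. The eigenvalues of $V$ on that block lie in $[(1-\delta_1)\beta,2\beta]$. Thus all eigenvalues of $V$ are bounded above and away from zero, and

$$\|D_X\|^2+\|D_Z\|^2=\|\hat U\|^2=O(n).$$

For small $c$ the step is feasible, and $\lambda_{\min}(M)$ in Lemma 6.1 is bounded away from zero.

After the step and the rescaling, the level of a sparse block is

$$\ell+\alpha\ell(1-\omega)+O(\alpha^2n), \tag{11}$$

where $\omega=\langle\hat U,V\rangle/\|V\|^2$ on that block. For the classical direction $\omega=1$. For the Dikin-type direction, (4) gives $\ell\le\omega\le\lambda_{\max}(V^2)\le8\ell$.

On a dense block we use the argument of de Klerk et al. (1998, Lemma 3.3). The eigenvalues of $(V+\alpha D_X)(V+\alpha D_Z)$ are real, so they lie between the extreme eigenvalues of its symmetric part, $V^2-\alpha V^{2+2p}+O(\alpha^2n)$. The new levels therefore lie between the least and the greatest value of (11) over the old levels, with $\omega=\ell^p$.

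*Classical steps.* Lemma 6.1, with $(1-\alpha/2)\beta$ in place of $\beta$, gives $\delta_+^2\le\delta^2+O(\alpha^2n)$. Take $\alpha=c/(nL)$. During $\lceil L/\alpha\rceil$ steps, the errors here and in (11) add up to $O(c)$. All these iterates are thus good. Each step multiplies the original gap by $1-\alpha$, so this number of steps suffices.

*Dikin-type steps.* Take $\alpha=c/n$, so that the errors are $O(c\alpha)$. For small $c$, the value (11) exceeds $\ell$ if $1/16\le\ell\le1/10$, and is below $\ell$ if $\ell\ge3/2$. In between it differs from $\ell$ by $O(\alpha)$. The levels therefore stay in $[1/16,2\tau_0]$. By Lemmas 6.1 and 6.2,

$$\delta_+^2\le\Big(1-\frac{(1-\delta_1)\alpha}{64}\Big)\delta^2+O(c\alpha)\le\delta_1^2.$$

So all iterates are good. After $k$ steps the gap, without the rescalings, is at most $2\tau_0n(1-\alpha)^k$, and the initial gap is at least $n$. Hence $\lceil(L+\ln2\tau_0)/\alpha\rceil$ steps suffice. □

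## 7. The threshold for the eigenvalue ratio

It remains to express the two theorems in terms of $\kappa$. For $r\ge3$, let $\tau_r^*$ be the least value of $\kappa$ over all $V\succ0$ of order $r$ with $\delta\ge1$.

**Lemma 7.1.** *The sequence $\tau_r^*$ is nonincreasing, $\tau_3^*=16$, and*

$$\tau_r^*\ge\Big(\frac{\sqrt r+1}{\sqrt r-1}\Big)^2,$$

*with equality when $r$ is a perfect square. In particular $\tau_r^*=1+4/\sqrt r+O(1/r)$.*

**Proof:** Repeating an eigenvalue preserves $\kappa$ and cannot decrease $\delta$. This gives monotonicity.

The Kantorovich inequality gives $\delta\le\sqrt r(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and the lower bound follows. For $r=s^2$, take the eigenvalue $s+1$ with multiplicity $s(s-1)/2$ and the eigenvalue $s-1$ with multiplicity $s(s+1)/2$. Then $\delta=1$ and the bound is attained. The asymptotic formula follows by monotonicity.

For $r=3$, the condition $\delta<1$ defines the convex cone $\sqrt2\|v\|<v_1+v_2+v_3$ of eigenvalue vectors. It contains $(1,k,k)$ for all $k\ge1$, and it contains $(1,1,k)$ exactly when $k<4$. So it contains the cube $[1,k]^3$ exactly when $k<4$. □

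**Corollary 7.1.** *Let $r\ge3$, and consider either direction.*

1. *Let $\tau_0<\tau_r^*$. If all sparse blocks have order at most $r$, the bounds of Theorem 6.1 hold from every strictly feasible start with $\kappa\le\tau_0$. The constants depend only on $\tau_0$ and $r$.*
2. *Let $\tau_0>\tau_r^*$ and $\gamma\in(0,1)$. Every connected, non-complete graph on $r$ vertices is the only sparse block of some problem with a strictly feasible start satisfying $\kappa\le\tau_0$, from which no run reduces the gap below $\gamma$ times its initial value.*

**Proof:** For statement 1, compactness shows that the maximum of $\delta$ over matrices of order at most $r$ with $\kappa\le\tau_0$ is less than one. Theorem 6.1 applies.

For statement 2, take a diagonal $V$ attaining $\tau_r^*$ and subtract a small positive multiple of $I$. By (3) this gives $\delta>1$, and still $\kappa\le\tau_0$. The pair $X^0=S^0=V$ is interior for every pattern and has $D=I$. Theorem 5.1 applies. □

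For example, one tridiagonal block is safe below $\kappa=16$ at order 3, and below $\kappa=9$ at order 4. At order 100 the threshold is $121/81$. No constant $\tau_0>1$ is safe for all orders.

## Notes

1. Each problem above is an ordinary SDP once the equations $X_{ij}=0$ are added for the non-edges. The pair $(X^0,Z^0)$, with $Z^0$ as in Section 1.3, is strictly feasible for it and has the same $\kappa$. The algorithms of de Klerk et al. (1998) solve it from there. The failure is thus caused by requiring $D\in\mathcal L$ at every iteration.
2. Theorem 5.1 gives no bound on the number of added inequalities. We do not decide the borderline cases $\delta=1$ and $\tau_0=\tau_r^*$. Nor do we treat separate primal and dual steplengths, or the scalings of Tunçel (2001), which satisfy both secant equations.

## References

Agrachev, A.A. and Sachkov, Yu.L. (2004). *Control Theory from the Geometric Viewpoint.* Springer.

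Andersen, M.S., Dahl, J., and Vandenberghe, L. (2010). Implementation of nonsymmetric interior-point methods for linear optimization over sparse matrix cones. *Math. Program. Comput.* 2, 167–201.

Berkelaar, A.B., Sturm, J.F., and Zhang, S. (1999). Polynomial primal-dual cone affine scaling for semidefinite programming. *Appl. Numer. Math.* 29, 317–333.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.

Chua, C.B. (2009). A T-algebraic approach to primal-dual interior-point algorithms. *SIAM J. Optim.* 20, 503–523.

Dahl, J., Tunçel, L., and Vandenberghe, L. (2025). New complexity bounds for primal-dual interior-point algorithms in conic optimization. arXiv:2509.10263.

de Klerk, E., Roos, C., and Terlaky, T. (1998). Polynomial primal-dual affine scaling algorithms in semidefinite programming. *J. Comb. Optim.* 2, 51–69.

Deza, A., Nematollahi, E., Peyghami, R., and Terlaky, T. (2006). The central path visits all the vertices of the Klee–Minty cube. *Optim. Methods Softw.* 21, 851–865.

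Jansen, B., Roos, C., and Terlaky, T. (1996). A polynomial primal-dual Dikin-type algorithm for linear programming. *Math. Oper. Res.* 21, 341–353.

Monteiro, R.D.C., Adler, I., and Resende, M.G.C. (1990). A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.* 15, 191–214.

Muramatsu, M. and Vanderbei, R.J. (1999). Primal-dual affine-scaling algorithms fail for semidefinite programming. *Math. Oper. Res.* 24, 149–175.

Nesterov, Yu. (2012). Towards non-symmetric conic optimization. *Optim. Methods Softw.* 27, 893–917.

Nesterov, Yu. and Todd, M.J. (1997). Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.* 22, 1–42.

Renegar, J. and Sondjaja, M. (2014). A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734.

Totaro, B. (2004). The curvature of a Hessian metric. *Internat. J. Math.* 15, 369–391.

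Tunçel, L. (2001). Generalization of primal-dual interior-point methods to convex optimization problems in conic form. *Found. Comput. Math.* 1, 229–254.

Tunçel, L. and Vandenberghe, L. (2023). Linear optimization over homogeneous matrix cones. *Acta Numer.* 32, 675–747.
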